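# A Short Proof of the Limit-Policy Bounds in Multiresource Allocation Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huh, Liu, and Truong (2013) bound the optimal decisions of a finite-horizon scheduling problem by the decisions of two look-ahead policies. Their model has elective and emergency jobs, multiple resources, reneging, and exogenous, arbitrarily correlated data. We give a short, self-contained proof of these bounds. We observe that the two look-ahead policies and the optimal policy all minimize the same function, which differs only in the service quotas it assumes for future periods. One exchange argument then yields both bounds, for decisions and for waiting lists, without any analysis of the value function. We also make explicit two conventions that the bounds need: ties must be broken suitably, and the upper-bounding policy must account for any terminal cost.

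*Key words:* multiresource allocation; look-ahead policies; exchange argument; healthcare operations management

## 1. Introduction

A facility that treats both elective and emergency patients must decide each day how many waiting elective patients to admit. Admitting more shortens the waiting list but makes it likelier that emergencies will force overtime. When demands and capacities are correlated over time, the optimal decision can depend on the whole history, so computable bounds on it are valuable.

Gerchak et al. (1996) characterized the optimal policy for such a problem, and Ayvaz and Huh (2010) allowed nonstationary data. Huh, Liu, and Truong (2013), henceforth HLT, allowed multiple resources and general correlation, and introduced two computable policies. The *lower minimization policy* (LM) decides as if all future capacity will go to elective patients. The *upper minimization policy* (UM) decides as if none will. HLT's main theoretical result (their Theorems 5 and 6 and Corollary 2) is that these policies bracket an optimal policy. This holds both for the decision in a given state and for the waiting list along the entire trajectory.

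Our contribution is a short proof of that result in HLT's full model, under the conventions on ties and terminal cost stated in §§2 and 5. The idea is that an optimal policy is itself a look-ahead policy: it decides as if future service will be capped by its own future decisions. Those decisions lie between zero and capacity, so a single comparison of look-ahead policies gives all the bounds.

We describe the model in §2 and the look-ahead property of optimal policies in §3. In §4, we put LM and UM in the same form and discuss related methods. The bounds are stated in §5, and §6 concludes. All proofs are in the appendix. They use no result from HLT or elsewhere.

## 2. Model

There are periods $t=1,\dots,T$ and increasing information sets $\mathcal F_t$ that decisions do not affect. The following nonnegative quantities are $\mathcal F_t$-measurable: the elective demand $d_t$, the resource vector $\mathbf u_t$, and the vectors $\mathbf A_{t1},\mathbf A_{t2}$ of resources used per elective and per emergency patient. The emergency demand $e_t\ge0$ and the reneging fraction $\xi_t\in[0,1]$ are $\mathcal F_{t+1}$-measurable. The joint distribution is arbitrary.

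The initial waiting list $w_0\geq 0$ is given. In period $t$ there are $B_t=w_{t-1}+d_t$ elective patients, and a policy schedules an $\mathcal F_t$-measurable number $q_t$ of them, subject to

$$0\le q_t\le \min\{B_t,c_t\},\qquad c_t=\sup\{q\ge0:\mathbf A_{t1}q\le\mathbf u_t\}.$$

We call such a decision *feasible*. The waiting list is $\bar w_t=B_t-q_t$ before reneging and $w_t=(1-\xi_t)\bar w_t$ after it. A rule that consults the current list is a policy in this sense, because the history determines the list.

The cost of a policy $P$ is

$$C(P)=\mathbf E\sum_{t=1}^T\big[O_t(q_t^P)+h_t\bar w_t^P\big],$$

where

$$O_t(q)=\alpha^t\,\mathbf p^\top(\mathbf A_{t2}e_t+\mathbf A_{t1}q-\mathbf u_t)^+,\qquad h_t=\alpha^t(b+\gamma\xi_t).$$

Here $\alpha\in[0,1]$ is the discount factor, and $\mathbf p$, $b$, and $\gamma$ are the nonnegative unit costs of overtime, waiting, and reneging. HLT's dynamic program also permits a terminal cost $vB_{T+1}$ with $v\ge0$. Up to a constant, this adds $\alpha^{T+1}v(1-\xi_T)$ to $h_T$, and we include it in $h_T$ throughout. We assume that $d_t$ and $\mathbf p^\top\mathbf A_{t2}e_t$ have finite means, so that all expected costs are finite.

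We will use only two properties of the costs: $h_t\ge0$, and $O_t$ is convex and increasing on every sample path. Monotonicity is always meant weakly, and relations between random variables hold almost surely.

A policy is *optimal* if it minimizes $C$. An optimal policy is the *largest* one if, for each $s$, it schedules at least as much in period $s$ as every optimal policy that agrees with it before $s$. The *smallest* one is defined symmetrically. For $\alpha>0$, these are the policies that break all ties in the Bellman equation upward or downward, denoted $q^{\max}$ and $q^{\min}$ by HLT. Like HLT, we take for granted that these minimizers and those below exist; each minimizes a continuous function on a compact interval.

## 3. Structure of the Optimal Policy

### 3.1. Quotas and Responses

A *quota sequence* $\mathbf r=(r_t)$ consists of $\mathcal F_t$-measurable variables with $0\le r_t\le c_t$. To *follow* $\mathbf r$ is to schedule $\min\{B_t,r_t\}$ patients in period $t$. This is feasible whatever the size of the list.

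Suppose that $x$ patients remain before reneging in period $s$ and that $\mathbf r$ is followed afterward. The resulting lists and waiting cost are

$$x_s=x,\qquad x_t=\big((1-\xi_{t-1})x_{t-1}+d_t-r_t\big)^+\quad(t>s),\qquad W_s(x;\mathbf r)=\sum_{t=s}^Th_tx_t. \tag{1}$$

Define the *look-ahead cost* of scheduling $q$ out of $B$ patients in period $s$ by

$$J_s(q;B,\mathbf r)=\mathbf E\big[O_s(q)+W_s(B-q;\mathbf r)\big]. \tag{2}$$

A policy $P$ is a *response* to $\mathbf r$ if, for each $s$, its decision $q_s^P$ minimizes $J_s(\,\cdot\,;B_s^P,\mathbf r)$ among feasible decisions. Decisions may depend on $\mathcal F_s$, so this is the same as minimizing the conditional expectation given $\mathcal F_s$. The *smallest* response always takes the smallest minimizer, and the *largest* response always takes the largest.

### 3.2. Two Properties

Extra patients stop contributing to the list once it empties, and larger quotas empty it sooner. Hence extra patients cost less under larger quotas.

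**Lemma 1.** *If $\mathbf r\ge\mathbf r'$ and $0\le x\le y$, then on every sample path*

$$W_s(y;\mathbf r)-W_s(x;\mathbf r)\le W_s(y;\mathbf r')-W_s(x;\mathbf r').$$

The decisions of an optimal policy along its own trajectory form a quota sequence. A manager who deviates once and then follows these quotas incurs no additional overtime in later periods. This gives the key observation.

**Lemma 2.** *Every optimal policy OPT is a response to its own decisions $\mathbf q^*=(q_t^{\mathrm{OPT}})$. If OPT is the largest (smallest) optimal policy, it is the largest (smallest) response to $\mathbf q^*$.*

## 4. The Approximate Scheduling Algorithms

### 4.1. LM and UM as Responses

HLT define two *limit policies* that agree with a policy $P$ through period $s$. Afterward, $P_s$ follows $\mathbf c=(c_t)$ and $P^s$ follows $\mathbf 0$. Their aggregate incremental cost and benefit are

$$L_s^P=\sum_{t=s}^Th_t\big(\bar w_t^{P_s}-\bar w_t^{P_{s-1}}\big),\qquad U_s^P=\sum_{t=s}^Th_t\big(\bar w_t^{P^{s-1}}-\bar w_t^{P^s}\big).$$

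In period $s$, LM minimizes $\mathbf E[O_s+L_s^P\mid\mathcal F_s]$ and UM minimizes $\mathbf E[O_s-U_s^P\mid\mathcal F_s]$.

The terms indexed by $s-1$, including HLT's initial values when $s=1$, do not involve $q_s$. Dropping them leaves $O_s(q_s)+W_s(B_s-q_s;\mathbf c)$ for LM and $O_s(q_s)+W_s(B_s-q_s;\mathbf 0)$ for UM. Therefore **LM is a response to $\mathbf c$, and UM is a response to $\mathbf 0$.**

### 4.2. Comparison to Existing Approaches

Look-ahead bounds of this kind come from inventory theory. Levi et al. (2007) obtained a lower bound on optimal inventory levels, Levi et al. (2008) obtained an upper bound in a capacitated model, and Truong (2014) proved a performance guarantee for a look-ahead policy.

HLT remark that their implicitly defined costs make their proofs more technical than the inventory arguments. Their article establishes convexity and submodularity for the dynamic program, monotonicity of the optimal decisions, and a cost-accounting scheme. It then states the two waiting-list bounds as separate theorems. Our proof needs none of those intermediate results and treats the two bounds together. HLT's proofs appear in an electronic companion that we have not been able to consult, so this comparison rests on the article itself. We know of no later proof.

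The individual techniques are classical. Recursion (1) is a variant of that of Lindley (1952), and imitating an optimal policy from a perturbed state is a standard coupling device. Lemma 2 is a form of person-by-person optimality (Radner 1962). The exchange of a maximum and a minimum is the argument of Topkis (1978). Bounding an equilibrium by the responses to extreme strategies is familiar from Milgrom and Roberts (1990). What we add is the use of quotas to make LM, UM, and the optimal policy instances of one definition.

## 5. Bounds on the Optimal Decision

A policy that counts on more service in the future should keep a longer list. If it ever kept a shorter one, the two policies being compared could trade lists without raising their combined look-ahead cost.

**Proposition 1.** *Let $P$ and $P'$ be responses to $\mathbf r$ and $\mathbf r'$, where $\mathbf r\ge\mathbf r'$, and let them start from the same list. If $P$ is the smallest response or $P'$ is the largest, then $\bar w_s^P\ge\bar w_s^{P'}$ for all $s$.*

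Because $\mathbf c\ge\mathbf q^*\ge\mathbf 0$, the bounds follow. They are Theorems 5 and 6 and Corollary 2 of HLT, with the treatment of ties made explicit.

**Theorem 1.** *In the model of §2, with any terminal cost included in $h_T$, let LM break ties downward and UM break ties upward. Then, for every optimal policy OPT and every $s$, almost surely*

$$\bar w_s^{\mathrm{UM}}\le\bar w_s^{\mathrm{OPT}}\le\bar w_s^{\mathrm{LM}}\qquad\text{and}\qquad w_s^{\mathrm{UM}}\le w_s^{\mathrm{OPT}}\le w_s^{\mathrm{LM}}.$$

*If ties are instead broken arbitrarily, the inequalities for LM hold for the largest optimal policy, and those for UM hold for the smallest.*

**Corollary 1.** *Fix a period $s$, the list $w_{s-1}$, and the information $\mathcal F_s$. Under the same conventions, $q_s^{\mathrm{LM}}\le q_s^{\mathrm{OPT}}\le q_s^{\mathrm{UM}}$ almost surely.*

Neither convention can simply be dropped. Take $T=1$, one resource, $w_0=\xi_1=0$, and $\alpha=b=d_1=e_1=\mathbf u_1=\mathbf A_{11}=\mathbf A_{12}=1$. Up to a constant, the cost of $q\in[0,1]$ is $pq+(1+v)(1-q)$.

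- If $p=1$ and $v=0$, every decision is a minimizer for all three policies, so unrestricted tie-breaking can violate either bound.
- If $p=v=2$, the optimal decision is $1$, but a version of UM that ignores the terminal cost chooses $0$.

HLT write their look-ahead costs without the terminal term, so their policies coincide with ours when $v=0$. When $v>0$, the example shows that UM needs the term. The bounds for LM hold with or without it, as noted at the end of the appendix.

## 6. Conclusion

LM, UM, and the optimal policy are responses to the largest, the smallest, and an intermediate quota sequence. The bounds of HLT express the monotonicity of responses in the quotas. The proof applies to any convex increasing overtime costs and nonnegative waiting-cost rates with finite expected costs. It does not bound the cost of LM or UM relative to the optimum.

## Appendix. Proofs

**Proof of Lemma 1.** Let $x_t$ and $y_t$ be the lists generated by (1) from $x$ and $y$ under the same quotas, and let $g_t=y_t-x_t$. The recursion is increasing in the previous list, so $g_t\ge0$. The identity $a^+-(a-g)^+=\min\{g,a^+\}$, valid for $g\ge0$, gives

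$$g_s=y-x,\qquad g_t=\min\{(1-\xi_{t-1})g_{t-1},\,y_t\}\quad(t>s).$$

By induction in (1), each $y_t$ is decreasing in the quotas. By induction in the last display, so is each $g_t$. Hence so is $W_s(y;\mathbf r)-W_s(x;\mathbf r)=\sum_{t\ge s}h_tg_t$. ∎

**Proof of Lemma 2.** Fix $s$, write $B=B_s^{\mathrm{OPT}}$, and let $q$ be a feasible decision in period $s$. Let $P$ agree with OPT before $s$, schedule $q$ in period $s$, and follow $\mathbf q^*$ afterward. This is a feasible policy.

In each period $t>s$, it schedules at most $q_t^*$, so its overtime cost is at most that of OPT. Its waiting cost from period $s$ onward is $W_s(B-q;\mathbf q^*)$. That of OPT is $W_s(B-q_s^*;\mathbf q^*)$, because OPT also follows $\mathbf q^*$. Therefore

$$0\le C(P)-C(\mathrm{OPT})\le J_s(q;B,\mathbf q^*)-J_s(q_s^*;B,\mathbf q^*),$$

so $q_s^*$ is a minimizer. If $q$ is another minimizer, the display shows that $P$ is optimal. Then $q\le q_s^*$ if OPT is the largest optimal policy, and $q\ge q_s^*$ if it is the smallest. ∎

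**Proof of Proposition 1.** Write $B,q,x$ for $B_s^P,q_s^P,\bar w_s^P$, and $B',q',x'$ for the same quantities under $P'$. It suffices to show that $B\ge B'$ implies $x\ge x'$. Indeed, $B=B'$ in the first period, and $x\ge x'$ implies $B_{s+1}^P\ge B_{s+1}^{P'}$.

Assume $B\ge B'$, let $\delta=(x'-x)^+$, and consider the $\mathcal F_s$-measurable decisions $q-\delta$ for $P$ and $q'+\delta$ for $P'$. Where $\delta=0$, nothing changes. Where $\delta>0$,

$$\delta=(q-q')-(B-B')\le q-q',$$

so both new decisions lie in $[q',q]\subseteq[0,c_s]$. They leave the nonnegative lists $x'$ and $x$, respectively, so they are feasible. Convexity of $O_s$ and Lemma 1 now give, on every sample path,

$$O_s(q-\delta)+O_s(q'+\delta)\le O_s(q)+O_s(q'),$$

$$W_s(x+\delta;\mathbf r)+W_s(x'-\delta;\mathbf r')\le W_s(x;\mathbf r)+W_s(x';\mathbf r').$$

Adding and taking expectations,

$$J_s(q-\delta;B,\mathbf r)+J_s(q'+\delta;B',\mathbf r')\le J_s(q;B,\mathbf r)+J_s(q';B',\mathbf r').$$

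Each term on the right is a minimum, so $q-\delta$ and $q'+\delta$ are minimizers too. Since $q$ is the smallest minimizer or $q'$ is the largest, $\delta=0$. Thus $x\ge x'$. ∎

**Proof of Theorem 1.** By §4.1 and Lemma 2, LM, OPT, and UM are responses to $\mathbf c\ge\mathbf q^*\ge\mathbf 0$, respectively. Apply Proposition 1 to the pairs (LM, OPT) and (OPT, UM). Its hypothesis on ties is supplied by LM and UM in the first statement, and by OPT, through Lemma 2, in the second. Multiplying by $1-\xi_s$ gives the inequalities for $w_s$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to the problem that starts in period $s$ with the given list and information. The three policies share the same $B_s$, and $q_s=B_s-\bar w_s$. ∎

**Remark.** Since $g_T\ge0$, the inequality of Lemma 1 survives if $h_T$ is reduced on its left side only. The bounds for LM therefore remain valid if LM ignores the terminal cost.
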